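# Canonical Atomic Units of Partially Observed Linear Non-Gaussian Acyclic Models: Exact Identifiability without Pure Children

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially observed linear non-Gaussian acyclic model (PO-LiNGAM), an atomic unit is a group of variables that is recovered as a whole. Jin et al. (2024) define such units by counting pure children, and they restrict how units may overlap. We ask which groups really are atomic: in an arbitrary graph, what are the smallest sets of variables that the measured distribution determines? We answer this for every faithful, irreducible PO-LiNGAM, with no assumption of pure children or sparsity. Each variable lies in a unique smallest identifiable set, its *canonical atomic unit*, and a set is identifiable if and only if it is a union of these units. All units can be computed from a graph on $p$ variables in $O(p^4)$ time. The proof shows that the acyclic explanations of a distribution are governed by a greedy peeling process and are connected by local moves that never create a cycle.

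**Contents**

1 Introduction
2 Model and identifiable sets
3 Canonical atomic units
A Related work
B With and without the PO-LiNGAM identifiability condition
C Details of the algorithm
D Illustration of the algorithm
E Computational complexity
F Proofs
G Notations and terms

## 1 Introduction

A latent variable often cannot be told apart from a mixture of itself with other variables. Jin et al. (2024) therefore recover groups of variables, called atomic units, which are built recursively from pure children. Their identifiability condition asks that (a) the units cover all latent variables, and (b) there is no influence between the non-overlapping parts of two overlapping units.

When (a) fails, their algorithm stops early. When (b) fails, it omits edges. This describes one algorithm, and it leaves open whether the missing information is in the data at all. We therefore ask:

> *If atomic units are defined by what the distribution determines, what are the atomic units of an arbitrary PO-LiNGAM?*

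The most general earlier results concern whole graphs. Adams et al. (2021) characterize when the graph is the unique sparsest explanation. Dai et al. (2026) characterize when two possibly cyclic graphs are equivalent. Our question concerns the variables that all acyclic explanations share, including when the graph is not identifiable. Acyclicity is the main difficulty, because two acyclic explanations can have different causal orders and attach the same noise term to different variables.

Our contributions are as follows.

1. We characterize the acyclic explanations by a peeling process and connect them by local exchanges (Theorem 1).
2. We give a necessary and sufficient condition for any set of variables to be identifiable (Theorem 2), and compute the smallest such sets in polynomial time (Theorem 3).
3. We determine exactly when the whole model is unique, and when one identifiable set must be an ancestor of another (Corollaries 1 and 2).

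Section B applies these results to conditions (a) and (b). All results are at the population level, and we do not propose a finite-sample estimator.

## 2 Model and identifiable sets

Let $\mathbf V=\mathbf X\cup\mathbf L$ consist of measured and latent variables, with $p=|\mathbf V|$. Let $(\varepsilon_r)_{r\in E}$ be $p$ independent, non-constant, non-Gaussian *sources*. Sources have their own index set because their assignment to variables is unknown.

Write the structural equations as $W\mathbf V=\varepsilon$, with $W\in\mathbb R^{E\times\mathbf V}$ invertible. An *assignment* is a bijection $\pi:\mathbf V\to E$ with $W_{\pi(v),v}\ne0$, so that row $\pi(v)$ is the equation of $v$. The graph $\mathcal G$ has an edge $u\to v$ when $u\neq v$ and $W_{\pi(v),u}\ne0$.

Let $m_v$ be row $v$ of $W^{-1}$, so that $v=m_v\varepsilon$. The rows of the measured variables form the *mixing matrix* $A$, and
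$$AW=[\,I\;\;0\,].\tag{1}$$
For $Z\subseteq\mathbf V$ and $Y\subseteq\mathbf X$, let $\kappa(Z,Y)$ be the least size of a vertex set meeting all directed paths from $Z$ to $Y$. Paths of length zero count.

**Definition 1 (Model).** *A model is a pair $(W,\pi)$ that is*

- *irreducible: no column of $A$ is zero or proportional to another; and*
- *faithful: $\operatorname{rank}A[Y,\pi(Z)]=\kappa(Z,Y)$ for all $Y\subseteq\mathbf X$ and $Z\subseteq\mathbf V$.*

*It is a PO-LiNGAM if $\mathcal G$ is acyclic.*

These requirements are standard. Both hold for almost all coefficients on any DAG in which every latent variable has at least two children (Salehkaleybar et al., 2020; Dai et al., 2026).

Fix a true PO-LiNGAM with matrix $W$ and graph $\mathcal G$. An *explanation* is any PO-LiNGAM, on any graph, with the same distribution of $\mathbf X$. By Theorem 4 in Section F, its sources can be relabelled and rescaled so that its mixing matrix is $A$, and we always do this. Conversely, every PO-LiNGAM with mixing matrix $A$ is an explanation when driven by the true sources.

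**Definition 2 (Identifiable set).** *A set $U\subseteq\mathbf V$ is identifiable if every explanation has a set $U'$ of variables with*
$$\operatorname{span}\{m'_v:v\in U'\}=\operatorname{span}\{m_v:v\in U\}.$$

Thus every explanation contains the variables of $U$, as functions of the sources, up to an invertible linear map. For a single variable this is identifiability up to scale. The definition concerns coefficients and makes no claim about the laws of individual sources.

## 3 Canonical atomic units

### 3.1 Domination

For $K\subseteq E$, let $\operatorname{cl}(K)$ be the set of sources whose columns in $A$ lie in the span of the columns indexed by $K$. Put $\operatorname{Fam}(v)=\{v\}\cup\operatorname{Ch}(v)$. The column $W_v$ has support $N(v)=\pi(\operatorname{Fam}(v))$. Define
$$F_v=\operatorname{cl}(N(v)).$$
By faithfulness, $\pi(z)\in F_v$ exactly when adding $z$ to $\operatorname{Fam}(v)$ does not increase its minimum cut to $\mathbf X$.

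**Definition 3 (Domination).** *Write $u\preceq v$ if $u=v$, or if $u$ is latent and $F_u\subseteq F_v$. Distinct variables with $u\preceq v\preceq u$ are twins. Put $\operatorname{Up}(v)=\{z:v\preceq z\}$ and $\operatorname{Down}(v)=\{z:z\preceq v\}$.*

Domination is a preorder. Hence the invertible matrices $T$ with $T_{uv}=0$ unless $u\preceq v$, and with $T_{xx}=1$ for $x\in\mathbf X$, form a group $\Gamma$.

**Proposition 1.** *Up to the names of latent variables, the possibly cyclic models with mixing matrix $A$ are exactly the matrices $WT$, $T\in\Gamma$, each with any of its assignments. They all have the same sets $F_v$.*

From now on, the latent variables of an explanation are named as in Proposition 1.

### 3.2 Peeling

We next single out the acyclic models. For a source $r$, put $Q_r=\{v:r\in F_v\}$. This set is upward closed under $\preceq$.

**Definition 4 (Peeling).** *Start with all variables and all sources. When the set of remaining variables is $S$, the step $(r,v)$ is legal if $r$ is unused, $v\in S$, and*
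$$Q_r\cap S=\operatorname{Up}(v)\cap S.\tag{2}$$
*The step uses $r$ and removes $v$. A run is a sequence of legal steps, and a peeling is a run of length $p$.*

*A peeling defines a bijection $\pi$, its assignment, by $\pi(v)=r$. Its reduced graph $\mathcal D_\pi$ has an edge $v\to z$ when $\pi(z)\in F_v$ and $z\not\preceq v$.*

**Definition 5 (Exchange).** *Suppose a peeling has consecutive steps $(r,u),(s,w)$, and $(s,u)$ was also legal when $(r,u)$ was taken. The exchange at $(u,w)$ replaces these steps by $(s,u),(r,w)$.*

The result is again a peeling, because $Q_r\cap S=Q_s\cap S$. Necessarily $u\preceq w$.

**Theorem 1 (Acyclic explanations).**

1. *The assignment of an explanation, taken in any topological order of its graph, is a peeling.*
2. *For the assignment $\pi$ of any peeling, there is an explanation $W^\pi$ with assignment $\pi$ and graph $\mathcal D_\pi$.*
3. *Every run extends to a peeling. The assignments of any two peelings are joined by a sequence of assignments in which each arises from the previous one by an exchange in some peeling.*

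**Remark 1.** An exchange at $(u,w)$ makes $u$ and $w$ trade their parents outside $\operatorname{Up}(u)$ in the reduced graph. No other edge changes. Indeed, for $z\notin\operatorname{Up}(u)$ the edges into $u$ and $w$ follow the two sources, while for $z\in\operatorname{Up}(u)$ both sources lie in $F_z$.

### 3.3 Identifiability

**Definition 6 (Canonical atomic unit).** *For distinct $u\preceq v$, there is a link $u\rightsquigarrow v$ if some peeling removes $v$ before $u$, or some peeling admits an exchange at $(u,v)$. The canonical atomic unit $\mathcal U(u)$ consists of $u$ and all variables reachable from it by links.*

**Theorem 2 (Identifiable sets).** *A set $U$ is identifiable if and only if no link leaves it, that is, if and only if it is a union of canonical atomic units. In that case $U'=U$ in every explanation.*

Consequently, identifiable sets are closed under union and intersection, and $\mathcal U(u)$ is the smallest one containing $u$. A latent variable is identifiable up to scale exactly when $\mathcal U(u)=\{u\}$.

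The definition of a link ranges over all peelings, but one greedy run per latent variable is enough.

**Theorem 3.** *The algorithm of Section C computes all canonical atomic units from $\mathcal G$ in $O(p^4)$ time.*

**Corollary 1 (Unique models).** *The following are equivalent.*

1. *Every latent variable is identifiable up to scale.*
2. *The graph and coefficients of the explanation are unique, up to the names and scales of latent variables.*
3. *For every latent $u$ and every $v\ne u$,*
$$\kappa(\operatorname{Fam}(u)\cup\operatorname{Fam}(v),\mathbf X)>\kappa(\operatorname{Fam}(v),\mathbf X).$$

Fix an order within each class of twins, and call a run *orderly* if it removes twins in that order. To *hold* a set $H$ means to extend an orderly run as far as possible without removing a member of $H$. The set of variables left does not depend on the choices made (Lemma 4).

**Corollary 2 (Causal order).** *Let $U_1,U_2$ be disjoint identifiable sets. Every explanation has a directed path from $U_1$ to $U_2$ if and only if holding $U_1$ leaves some member of $U_2$ unremoved.*

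## A Related work

Earlier identifiability results address three kinds of target: a) relations among measured variables, b) a whole latent graph, and c) blocks of latent variables. By setting, the closest work is as follows.

1.) (Restricted latent structure) Pure children and surrogates: The generalized independent noise (GIN) condition identifies latent groups that have enough pure children (Xie et al., 2020; Jin et al., 2024). Covariance ranks do so with $k+1$ pure children and further neighbors for a group of size $k$ (Huang et al., 2022). Li et al. (2025) replace pure children by homologous surrogates. These results give sufficient conditions.

2.) (Parentless latent variables) Swapping sources: A latent source can sometimes be swapped with the noise of a measured child (Hoyer et al., 2008; Salehkaleybar et al., 2020). Yang et al. (2022) organize this ambiguity into ordered groups, and also treat measurement error. Our exchanges extend these swaps to latent variables in arbitrary positions.

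3.) (Arbitrary latent structure) Uniqueness and equivalence: Adams et al. (2021) give necessary and sufficient conditions for identifying the whole graph when sparser explanations are preferred. Our faithfulness assumption is a form of their bottleneck faithfulness. Dai et al. (2026) characterize, traverse and learn equivalence classes of possibly cyclic graphs, and theirs is the closest work. Proposition 1 is a coefficient-level counterpart of their characterization. Its combinatorial core is the uniqueness of the maximal presentation of a transversal matroid (Bondy, 1972; see also Ardila & Ruiz, 2010), for which we claim no novelty. To our knowledge, Theorems 1–3 are new. Theorem 1(3) is in the spirit of the covered edge reversals of Chickering (1995).

4.) (Several views or environments) Block identifiability: Definition 2 is a linear form of block identifiability (von Kügelgen et al., 2021). Intersections of identifiable blocks appear in Yao et al. (2024), and mixing along a domination order appears in Jin & Syrgkanis (2024). We use a single observational distribution and no known views.

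## B With and without the PO-LiNGAM identifiability condition

### B.1 Theoretical analysis

**(i) Condition (a).** We use the following version of the recursive pure-children requirement. A singleton measured set is *anchored*. A nonempty latent set $U$ is anchored if there are $t\geq2$ anchored sets $C_1,\dots,C_t$, disjoint from each other and from $U$, such that:

- every member of $U$ is a parent of every member of each $C_i$;
- the members of $C_i$ have no parents outside $U\cup C_i$; and
- $\sum_i|C_i|>|U|$.

**Proposition 2.** *Every anchored set is upward closed under $\preceq$, and hence is a union of canonical atomic units.*

Pure children are thus one way to prevent links from leaving a set. Section D shows that they are not the only way.

**(ii) Condition (b).** Different explanations assign sources in essentially different ways only when some variable influences a variable that dominates it.

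**Proposition 3.** *Suppose that $\mathcal G$ has no directed path from $u$ to $v$ whenever $u\preceq v$ and $u\neq v$. Then $\mathcal U(u)=\operatorname{Up}(u)$ for all $u$. Up to renaming twins, all explanations have the same assignment, and a variable with $\operatorname{Down}(v)=\{v\}$ has the same children in all of them.*

### B.2 Examples

These examples follow Figure 1 in the appendix of Jin et al. (2024). Let $X_1$ be a parent of $L_1,L_2,L_3$. Give $\{L_1,L_2\}$ four pure measured leaves as children, and give $\{L_2,L_3\}$ four others.

The set $F_{L_2}$ contains every source except that of $X_1$, so $L_1\preceq L_2$ and $L_3\preceq L_2$. Proposition 2 excludes all other dominations between distinct variables.

**(i) An identifiable violation of (b).** Add the edge $L_1\to L_3$. By Proposition 3, the units of the latent variables are $\{L_1,L_2\}$, $\{L_2\}$ and $\{L_2,L_3\}$, and every explanation contains $L_1\to L_3$. This is the kind of edge that the algorithm of Jin et al. omits, and here the distribution determines it.

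**(ii) An undetectable violation of (b).** Add also $L_3\to L_2$, and let $r_i$ be the source of $L_i$. By Lemma 2, $F_v=N(v)$ for $v=L_1,L_3$. Once $X_1$ is removed, the sets $Q_{r_1},Q_{r_2},Q_{r_3}$ become $\{L_1,L_2\}$, $\{L_2,L_3\}$ and $\{L_1,L_2,L_3\}$. The following continuations are legal.

| Steps | Reduced graph on $\mathbf L$ |
|---|---|
| $(r_1,L_1),(r_3,L_3),(r_2,L_2)$ | $L_1\to L_3\to L_2$ |
| $(r_1,L_1),(r_2,L_3),(r_3,L_2)$ | $L_1\to L_2\leftarrow L_3$ |
| $(r_2,L_3),(r_3,L_1),(r_1,L_2)$ | $L_3\to L_1\to L_2$ |

By Theorem 1, one distribution has faithful explanations in which the influence between $L_1$ and $L_3$ is forward, absent and reversed. The second explanation satisfies (b) and the others do not. So no method can decide condition (b) from the distribution in general.

## C Details of the algorithm

The input is $\mathcal G$ with its measured set $\mathbf X$. The algorithm uses the graph only through the sets $F_v$. By Proposition 1, it can therefore start from the graph of any model with mixing matrix $A$, even a cyclic one.

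### C.1 Phase I: Compute domination

For all $v,z$, put $\pi(z)$ in $F_v$ if $\kappa(\operatorname{Fam}(v)\cup\{z\},\mathbf X)=\kappa(\operatorname{Fam}(v),\mathbf X)$. Then form $\preceq$ and the sets $Q_r$.

### C.2 Phase II: Hold each latent variable

For each latent $u$, order the twin classes so that $u$ is last in its class. Hold $\{u\}$, and let $S$ be the set of variables left. For $v\in\operatorname{Up}(u)\setminus\{u\}$, draw an arrow from $u$ to $v$ if one of the following holds.

- **(R1)** $v$ is a twin of $u$.
- **(R2)** $v\notin S$.
- **(R3)** $v\in S$, at least two unused sources are legal for $u$, and $v\preceq z$ for every $z\in(\operatorname{Up}(u)\cap S)\setminus\{u\}$.

### C.3 Phase III: Collect the units

For each variable, return it together with all variables reachable from it along arrows.

## D Illustration of the algorithm

Take generic coefficients on the graph
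$$L_1\to L_2,L_3,X_4;\qquad L_2\to L_3,X_2,X_3;\qquad L_3\to X_1,X_2,X_3,X_4.$$
No latent set is anchored. Call the sources of $L_1,L_2,L_3$ respectively $a,b,c$, and call the source of $X_i$ simply $i$.

(i) Phase I gives $F_{L_1}=\{a,b,c,4\}$, $F_{L_2}=\{b,c,2,3\}$, $F_{L_3}=E$ and $F_{X_i}=\{i\}$. The only dominations between distinct variables are $L_1\preceq L_3$ and $L_2\preceq L_3$.

(ii) The only legal first step is $(a,L_1)$. Holding $L_1$ therefore removes nothing and produces no arrow.

(iii) Holding $L_2$ removes $L_1$. Then both $b$ and $c$ are legal for $L_2$, and (R3) gives an arrow to $L_3$.

(iv) The units of the latent variables are $\{L_1\}$, $\{L_2,L_3\}$ and $\{L_3\}$. In particular, $L_1$ is identifiable although it is dominated. This depends on acyclicity: if cycles were allowed, Proposition 1 would let us replace $L_1$ by $L_1-L_3$.

(v) Now add $X_1\to X_2,X_3,X_4$. Then $F_{X_1}=E$ and the other sets $F_v$ are unchanged. The step $(1,L_3)$ becomes legal at the start, so $L_1\rightsquigarrow L_3$ and $L_2\rightsquigarrow L_3$. Holding $L_3$ leaves both $c$ and $1$ legal for it, so $L_3\rightsquigarrow X_1$. The units become
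$$\{L_1,L_3,X_1\},\qquad\{L_2,L_3,X_1\},\qquad\{L_3,X_1\}.$$
Thus edges among measured variables can destroy the identifiability of a latent root, and a unit can contain both measured and latent variables.

## E Computational complexity

For each $v$, Phase I computes one maximum flow with unit vertex capacities and then makes one augmenting-path search for each $z$. This costs $O(p^3)$ per variable.

Phase II has at most $p$ runs of at most $p$ steps. A source $r$ is legal exactly for the least elements of $Q_r\cap S$, which can be found in $O(p)$ time. Each step therefore costs $O(p^2)$.

Phase III costs $O(p^3)$. The total is $O(p^4)$, whatever the sizes of the units.

## F Proofs

We first state the one probabilistic result that we use, and then some preliminary facts.

**Theorem 4 (Kagan et al., 1973, Section 10.3; Eriksson & Koivunen, 2004).** *Suppose $A\varepsilon$ and $A'\varepsilon'$ have the same distribution, and each of $\varepsilon,\varepsilon'$ has independent, non-constant, non-Gaussian components. If neither matrix has a zero column or two proportional columns, then $A$ and $A'$ agree up to permutation and scaling of columns.*

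A vector $y\in\mathbb R^E$ *involves* $v$ if $W_v$ has a nonzero coefficient when $y$ is expanded in the columns of $W$. By (1), $Ay$ lists the coefficients of the measured variables.

Write $W_I$ for the columns indexed by $I$ and $A_Y$ for the rows indexed by $Y$. Let $\operatorname{cl}_Y$ be the closure defined by the columns of $A_Y$. Note that $\operatorname{cl}(K)\subseteq\operatorname{cl}_Y(K)$.

**Lemma 1.** *A pair $(W,\pi)$, possibly cyclic, is faithful if and only if:*

$(\star)$ *whenever $Y\subseteq\mathbf X$, $A_Yy=0$ and $y$ involves $v$, we have $N(v)\subseteq\operatorname{cl}_Y(\operatorname{supp}y)$.*

*In that case the following also holds:*

$(\star\star)$ *if $y$ involves $v$, and involves at most one measured variable, then $F_v\subseteq\operatorname{cl}(\operatorname{supp}y)$.*

*Proof.* (i) Let $C$ be a minimum cut from $Z$ to $Y$, and let $I$ be the set of vertices reachable from $Z$ by paths that avoid $C$. Then $I\cap Y=\emptyset$ and $Z\subseteq I\cup C$. The columns $W_I$ are independent, lie in $\ker A_Y$, and are supported on $\pi(I\cup C)$. Hence
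$$\operatorname{rank}A[Y,\pi(Z)]\le\operatorname{rank}A[Y,\pi(I\cup C)]\le|C|.\tag{3}$$
Under faithfulness both inequalities are equalities. The first gives $\pi(I\cup C)\subseteq\operatorname{cl}_Y(\pi(Z))$. The second shows that $W_I$ spans the vectors of $\ker A_Y$ supported on $\pi(I\cup C)$. Taking $\pi(Z)=\operatorname{supp}y$ proves $(\star)$.

(ii) Assume $(\star)$. Put $F=\operatorname{cl}_Y(\pi(Z))$ and $I=\{v\notin Y:N(v)\subseteq F\}$. Then $W_I$ is a basis of the vectors of $\ker A_Y$ supported on $F$. So $C=\pi^{-1}(F)\setminus I$ has size $\operatorname{rank}A[Y,\pi(Z)]$. On any path from $Z$ to $Y$, the first vertex outside $I$ lies in $C$. Together with (3), this gives faithfulness.

(iii) If $y$ involves no measured variable, apply $(\star)$ with $Y=\mathbf X$. If it involves only the measured variable $x$, take $Y=\mathbf X\setminus\{x\}$. Then $Ay$ is a nonzero multiple of the unit vector at $x$, so $\operatorname{cl}_Y(\operatorname{supp}y)=\operatorname{cl}(\operatorname{supp}y)$. This proves $(\star\star)$. □

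**Lemma 2.** *If $y\in\operatorname{span}W_{\operatorname{Down}(v)}$ involves $v$ or a twin of $v$, then $\operatorname{supp}y\subseteq F_v$ and $|\operatorname{supp}y|>|F_v|-|\operatorname{Down}(v)|$.*

*Proof.* The inclusion follows from the definition of $\preceq$. Let $\rho=\operatorname{rank}A[\mathbf X,F_v]$. By $(\star\star)$, the columns of the latent members of $\operatorname{Down}(v)$ form a basis of the vectors of $\ker A$ supported on $F_v$. Thus $|F_v|-|\operatorname{Down}(v)|$ equals $\rho$ if $v$ is latent and $\rho-1$ if $v$ is measured.

Again by $(\star\star)$, the columns of $A$ on $\operatorname{supp}y$ have rank $\rho$. So there are at least $\rho$ of them. If $v$ is latent, then $Ay=0$ makes them dependent, so there are at least $\rho+1$. □

We will use five elementary observations.

**(O1)** A legal step stays legal until its source or its variable is taken. Hence a step of a peeling that was already legal earlier can be moved forward to that point.

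**(O2)** A bijection $\pi$ with $\pi(v)\in F_v$ for all $v$ forms a peeling with a given order if and only if that order is topological for $\mathcal D_\pi$. This restates (2), since each $Q_r$ is upward closed.

**(O3)** Twins have the same children in $\mathcal D_\pi$, so neither is an ancestor of the other. They can therefore be made consecutive in either order, and an exchange then interchanges their sources. Also, interchanging their names in any peeling gives a peeling.

**(O4)** Take an explanation with assignment $\pi$ and a topological order. Let $y$ be supported on the sources of $v$ and of later variables. By triangularity, the expansion of $y$ in that explanation involves only $v$ and later variables. It involves $v$ exactly when $y_{\pi(v)}\ne0$.

**(O5)** In a peeling, suppose $t_0,\dots,t_k$ all precede $z$, and $\pi(t_{i+1})\in F_{t_i}$ for $i<k$. If $t_0\preceq z$, then $t_k\preceq z$. Indeed, $t_i\preceq z$ gives $z\in Q_{\pi(t_{i+1})}$, and then (2) gives $t_{i+1}\preceq z$.

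### F.1 Proof of Proposition 1

*Proof.* (i) Let $W'$ be the matrix of a model with mixing matrix $A$, and put $T=W^{-1}W'$. By (1), the measured rows of $T$ are $[I\;0]$. Applying $(\star\star)$ to the columns of $W'$ shows that $T_{uv'}\ne0$ implies $F_u\subseteq F'_{v'}$.

A nonzero term of $\det T$ gives a bijection $\sigma$ that fixes $\mathbf X$ and satisfies $F_u\subseteq F'_{\sigma(u)}$. Hence $\sum_u|F_u|\le\sum_{v'}|F'_{v'}|$. By symmetry the sums are equal, so all these inclusions are equalities. After renaming by $\sigma$, we have $F'_v=F_v$ and $T\in\Gamma$.

(ii) Conversely, let $W'=WT$ with $T\in\Gamma$. Then $AW'=[I\;0]$, so the mixing matrix is $A$ and irreducibility holds.

To check $(\star)$, let $A_Yy=0$. Put $F=\operatorname{cl}_Y(\operatorname{supp}y)$ and $I=\{v\notin Y:N(v)\subseteq F\}$. By $(\star)$ for $W$, we have $y\in\operatorname{span}W_I$. Every $v\in I$ has $F_v\subseteq F$, so $I$ is downward closed. The independent columns $W'_I$ therefore lie in $\operatorname{span}W_I$ and span it. They are supported on $F$, which proves $(\star)$ for $W'$.

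Finally, $F'_v\subseteq F_v$ for all $v$, and the equality of sums in (i) forces $F'_v=F_v$. □

### F.2 Proof of Theorem 1

*Proof of part 1.* Take an explanation $(W',\pi)$ and a topological order. Clearly $\pi(v)\in F_v$. Suppose $z$ is later than $v$ and $\pi(v)\in F_z$. We must show $v\preceq z$.

Since $\pi(v)\in\operatorname{cl}(N'(z))\setminus N'(z)$, there is $y\in\ker A$ supported on $N'(z)\cup\{\pi(v)\}$ with $y_{\pi(v)}=1$. By (O4), $y$ involves $v$. Since $Ay=0$, the variable $v$ is latent, and $(\star\star)$ gives $F_v\subseteq F_z$. □

*Proof of part 2.* Fix a peeling with assignment $\pi$. We claim that $W[\pi(D),D]$ is invertible for every downward closed set $D$.

Whenever the claim holds for $\operatorname{Down}(v)$, let $y^v$ be the unique vector in $\operatorname{span}W_{\operatorname{Down}(v)}$ whose restriction to $\pi(\operatorname{Down}(v))$ is the unit vector at $\pi(v)$. Then
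$$\operatorname{supp}y^v\subseteq\{\pi(v)\}\cup\big(F_v\setminus\pi(\operatorname{Down}(v))\big).\tag{4}$$
The right side consists of the sources of $v$ and of its children in $\mathcal D_\pi$.

We prove the claim by induction on $|D|$.

(i) Suppose $\operatorname{Down}(v)\ne D$ for every $v\in D$. By induction, all $y^v$ with $v\in D$ exist, and they lie in $\operatorname{span}W_D$. By (4) and (O2), their restrictions to $\pi(D)$ form a unitriangular matrix. So $W[\pi(D),D]$ is invertible.

(ii) Suppose $D=\operatorname{Down}(v)$. Removing $v$ and its twins leaves a smaller downward closed set $D^\circ$. Suppose a nonzero $y\in\operatorname{span}W_D$ vanishes on $\pi(D)$. By the claim for $D^\circ$, it involves $v$ or a twin of $v$. But $\pi(D)\subseteq F_v$, so its support has size at most $|F_v|-|D|$. This contradicts Lemma 2.

This proves the claim. The columns $y^v$ form a triangular invertible matrix $WT$, where $T_{uv}=0$ unless $u\preceq v$. A measured row of $T$ can be nonzero only on the diagonal, so rescaling the measured columns puts $T$ in $\Gamma$. By Proposition 1 the result is an explanation, which we call $W^\pi$. Its construction depends only on $\pi$.

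As in (ii), $y^v$ involves $v$ or a twin of $v$. Lemma 2 then forces equality in (4), so the graph is exactly $\mathcal D_\pi$. □

Part 3 rests on the following lemma.

**Lemma 3.** *Let a peeling $P$ begin with the run $R$, and let $(r,v)$ be legal after $R$. Then some peeling begins with $R,(r,v)$ and has an assignment joined to that of $P$ by exchanges.*

*Proof.* We use downward induction on the length of $R$. Let $\pi$ be the assignment of $P$, and write $r=\pi(w)$. The variable $w$ remains after $R$ and belongs to $Q_r$, so $v\preceq w$.

(i) Suppose $w\preceq v$. This includes the base case, in which one step remains. Either $w=v$, or we interchange the twins $v,w$ using (O3). Now $(r,v)$ is a step of the peeling, and (O1) moves it forward.

(ii) Suppose $w\not\preceq v$. Since $r\in F_v$, the graph $\mathcal D_\pi$ contains $v\to w$. Using (O2), reorder the steps after $R$ so that the variables after $v$ are exactly its proper descendants. Let $R_1$ be the run before $v$, which extends $R$, and let $S$ be the set of variables after $v$.

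Let $z$ be the first member of $\operatorname{Up}(v)\cap S$. This set contains $w$, so $z$ exists. Apply (O5) to a directed path from $v$ to $z$. It shows that every later member $z'$ of $\operatorname{Up}(v)$ satisfies $z\preceq z'$. Therefore
$$Q_r\cap S=\operatorname{Up}(v)\cap S=\operatorname{Up}(z)\cap S.$$
The source $r$ is still unused, so $(r,z)$ is legal after $R_1,(\pi(v),v)$. This run is longer than $R$. By induction, exchanges lead to a peeling that begins with
$$R_1,\ (\pi(v),v),\ (r,z).$$
By (O1), $(r,v)$ is also legal after $R_1$. Make the exchange at $(v,z)$, and then move $(r,v)$ forward to just after $R$. □

*Proof of part 3.* The true model gives a peeling by part 1. Apply Lemma 3 successively to the steps of any run. This extends the run to a peeling whose assignment is joined to the true assignment by exchanges. Exchanges are reversible, so any two assignments are joined. □

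### F.3 Proof of Theorem 2

*Proof.* Let $\Gamma_0$ be the subgroup of $\Gamma$ in which $T_{uv}=0$ unless $v\in\mathcal U(u)$. Call two explanations *related* if $(W')^{-1}W''\in\Gamma_0$. This is an equivalence relation. Note that if $W''=W'T$, then
$$m'_u=\sum_vT_{uv}\,m''_v.\tag{5}$$

**(i) All explanations are related.** Let $W'$ have assignment $\pi$. By Theorem 1 and (O2), any topological order of $W'$ is a peeling order and is also topological for $W^\pi$. Put $T=(W')^{-1}W^\pi\in\Gamma$. By (O4), a nonzero off-diagonal entry $T_{jz}$ requires $z$ to precede $j$, so $j\rightsquigarrow z$. Hence $W'$ is related to $W^\pi$.

Next let $\pi'$ arise from $\pi$ by an exchange at $(u,w)$, and put $T=(W^\pi)^{-1}W^{\pi'}\in\Gamma$. The two peelings remove the variables in the same order. For $z\ne w$, they use the same set of sources from $z$ onwards. By (O4), an entry $T_{jz}\ne0$ with $j\ne z$ again requires $z$ to precede $j$.

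Column $w$ of $W^{\pi'}$ is supported on the sources used from $u$ onwards, and it is nonzero at $\pi'(w)=\pi(u)$. By (O4), it involves only $u$, $w$ and later variables, and
$$T_{uw}\ne0.\tag{6}$$
Every nonzero off-diagonal entry of $T$ is thus a link, so $W^\pi$ and $W^{\pi'}$ are related. Theorem 1(3) now shows that all explanations are related.

**(ii) Sufficiency.** Suppose no link leaves $U$. By (i) and (5), the rows $m_u$, $u\in U$, lie in the span of the rows $m'_u$, $u\in U$, in every explanation. Both spans have dimension $|U|$, so they are equal.

**(iii) Necessity.** Let $U$ be identifiable, with span $\Lambda$. In each explanation $W'$, a unique set $U'$ of rows spans $\Lambda$.

*Step 1: If $u\in U'$, $u\preceq v$, and $v$ precedes $u$ in a topological order of $W'$, then $v\in U'$.*

Add column $u$ to column $v$. This preserves triangularity, so Proposition 1 gives an explanation $W''$. By (5), $m'_u=m''_u+m''_v$ and $m'_v=m''_v$. Since $m'_u\in\Lambda$ and $\Lambda$ is spanned by a subset of the basis $(m''_z)$, we get $m''_v\in\Lambda$. Hence $v\in U'$.

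*Step 2: $U'=U$ in every explanation.*

For an upward closed set $Z$, equation (5) shows that $\operatorname{span}\{m'_z:z\in Z\}$ is the same in all explanations. Its intersection with $\Lambda$ has dimension $|U'\cap Z|$, so this number is also the same in all explanations.

Apply this to $\operatorname{Up}(v)$, and to $\operatorname{Up}(v)$ with $v$ and its twins removed. The number of members of $U'$ in each twin class, singleton classes included, is thus independent of the explanation. In $W^\pi$, (O3) and Step 1 show that $U'$ is a union of twin classes. It is therefore the same union in every explanation, including the true one.

*Step 3: No link leaves $U$.*

Let $u\in U$ and $u\rightsquigarrow v$. If a peeling with assignment $\pi$ removes $v$ before $u$, apply Step 1 to $W^\pi$. If a peeling admits an exchange at $(u,v)$, then (5) and (6) show that $m^\pi_u$ has a nonzero coefficient on $m^{\pi'}_v$. Since $m_u^\pi\in\Lambda$, Step 2 gives $v\in U$. □

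### F.4 Proof of Theorem 3

**Lemma 4.** *For fixed orders within the twin classes, all ways of holding $H$ leave the same set $S$ and the same multiset $\{Q_r\cap S:r\text{ unused}\}$.*

*Proof.* After any run that leaves $S$, the source $r$ used for a removed variable $z$ satisfies $Q_r\cap S=\operatorname{Up}(z)\cap S$. So the multiset for the used sources depends only on $S$, and hence so does the multiset for the unused ones. In particular, $S$ determines which variables can be removed next.

Two distinct variables that can both be removed next in an orderly run are not twins, so no source is legal for both. By (O1), they can be removed in either order, with the same remaining set. The usual diamond argument now applies: two different choices lead to a common set, so by induction on $|S|$ they lead to the same final set. □

*Proof of Theorem 3.* (i) Every arrow is a link. For (R1), use (O3). For (R2), extend the run to a peeling by Theorem 1(3). For (R3), let $r,s$ be two sources legal for $u$. The run can continue with $(r,u),(s,v)$, and any peeling that extends it admits an exchange at $(u,v)$.

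(ii) Every link $u\rightsquigarrow v$ is a path of arrows. By (R1), we may assume that $u,v$ are not twins. Take a peeling that witnesses the link, and rename twins so that it is orderly for the orders used when holding $u$. The position of $v$ is then occupied by some $v^*$ that equals $v$ or is a twin of $v$. By (R1), it suffices to find an arrow from $u$ to $v^*$.

Suppose $v$ preceded $u$. Since $u$ is last in its class, $v^*$ precedes $u$ after renaming. Extend the run before $u$ maximally while holding $u$. By Lemma 4, (R2) applies to $v^*$.

Suppose instead that there was an exchange at $(u,v)$, with sources $r,s$. Every remaining member of $\operatorname{Up}(u)$ other than $u$ then dominated $v$. So no twin of $u$ remained, and the renaming leaves $u$ in place. Extend the run before $u$ maximally while holding $u$. The sources $r,s$ are legal only for $u$, so they stay unused. If $v^*$ is removed, (R2) applies. Otherwise $v^*$ is still a least remaining member of $\operatorname{Up}(u)\setminus\{u\}$, and (R3) applies. By Lemma 4, the same rule applies in the algorithm's own run.

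By (i) and (ii), arrows and links have the same reachability relation. Section E gives the running time. □

### F.5 Proof of Corollary 1

*Proof.* By faithfulness, statement 3 says that $u\preceq v$ only when $u=v$.

(3 ⇒ 2) The group $\Gamma$ consists of rescalings of latent variables. A triangular matrix has only one nonzero term in its determinant, so the assignment is also unique.

(2 ⇒ 1) This is immediate.

(1 ⇒ 3) Suppose $u\preceq v$ with $u\ne v$. By Theorem 2, it suffices to find any link. If $u$ is not an ancestor of $v$, some topological order puts $v$ first, and $u\rightsquigarrow v$.

Otherwise, fix a topological order. Let $t$ be the last vertex other than $v$ that lies on a path from $u$ to $v$. By (O5), $t\preceq v$. The edge $t\to v$ is the only path from $t$ to $v$, so some topological order makes them consecutive.

Consider the step that removes $t$ in this peeling. Since $\pi(v)\in F_t$, we have $\operatorname{Up}(t)\subseteq Q_{\pi(v)}$. Every remaining $z\ne t$ in $Q_{\pi(v)}$ satisfies $t\preceq v\preceq z$. Thus $(\pi(v),t)$ is legal, and $t\rightsquigarrow v$. □

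### F.6 Proof of Corollary 2

*Proof.* (i) If holding $U_1$ removes all of $U_2$, extend the run to a peeling. The explanation $W^\pi$ then has no path from $U_1$ to $U_2$.

(ii) If an explanation has no such path, it has a topological order with all of $U_2$ before all of $U_1$. Both sets are unions of twin classes, so this peeling can be made orderly without losing that property. By Lemma 4, holding $U_1$ removes all of $U_2$. □

### F.7 Proof of Proposition 2

*Proof.* Measured singletons are upward closed. Suppose inductively that each $C_i$ is upward closed, and put $C=\bigcup_iC_i$. Assume for a contradiction that $u\in U$, $v\notin U$ and $u\preceq v$. Then $\pi(C)\subseteq N(u)\subseteq F_v$.

(i) Suppose $v\in C_i$, and choose $c\in C_j$ with $j\neq i$. A path from $v$ to $c$ would pass through $U$ and create a cycle. So some topological order puts $c$ before $v$. Theorem 1(1) gives $c\preceq v$, although $C_j$ is upward closed. This is a contradiction.

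(ii) Suppose $v\notin C$. Then $N(v)\cap\pi(C)=\emptyset$ and $\operatorname{Down}(v)\cap C=\emptyset$. For each $c\in C$, choose $y^c\in\ker A$ supported on $N(v)\cup\{\pi(c)\}$ and equal to $1$ at $\pi(c)$. By $(\star\star)$, it involves no member of $C$.

Among the columns of $W$ outside $C$, only those of $U$ are nonzero on $\pi(C)$. The restrictions of the vectors $y^c$ to $\pi(C)$ therefore have rank at most $|U|$. But they form an identity matrix of size $|C|>|U|$, a contradiction.

So $U$ is upward closed, and no link leaves it. □

### F.8 Proof of Proposition 3

*Proof.* For distinct $u\preceq v$, some topological order puts $v$ first. Hence $\mathcal U(u)=\operatorname{Up}(u)$.

Let $\pi$ be the true assignment. An exchange at non-twins $(u,w)$ requires $u\preceq w$ and $\pi(w)\in F_u$, so $u\to w$ in $\mathcal D_\pi$. By Theorem 1(1) and (O2), $u$ then precedes $w$ in every topological order of $\mathcal G$. This makes $u$ an ancestor of $w$, contrary to the hypothesis.

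The same argument applies after renaming twins. By Theorem 1(3), every assignment is therefore a renaming of $\pi$ within twin classes. Finally, if $\operatorname{Down}(v)=\{v\}$, then Proposition 1 fixes $W_v$ up to scale. Its support and the assignment determine the children of $v$. □

## G Notations and terms

| Notation or term | Description | Introduced in |
|---|---|---|
| $W,\ \pi,\ A$ | Coefficient matrix, assignment of sources, mixing matrix | Section 2 |
| $\kappa(Z,Y)$ | Size of a minimum vertex cut from $Z$ to $Y$ | Section 2 |
| Explanation | A PO-LiNGAM with the given measured distribution | Section 2 |
| $N(v),\ F_v$ | Sources of $v$ and its children; their closure | Section 3.1 |
| $\preceq$, twins | Domination; mutually dominating variables | Definition 3 |
| $Q_r$ | Variables $v$ with $r\in F_v$ | Section 3.2 |
| $\mathcal D_\pi$ | Reduced graph of an assignment | Definition 4 |
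| $\rightsquigarrow,\ \mathcal U(u)$ | Link; canonical atomic unit | Definition 6 |
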